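\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title[Nearly efficient equilibria with low-degree pricing]{Nearly efficient equilibria always exist for multi-unit combinatorial auctions with low-degree pricing, if items may remain unsold}
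\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that anonymous prices of bounded degree sustain almost the optimal welfare in every multi-unit combinatorial auction in which agents buy at most one item per type and the seller may keep unsold items. Valuations and supplies are arbitrary, and every agent receives a bundle of maximal utility. Cubic prices guarantee $1/6$ of the optimal welfare. Prices of degree $O(\log(1/\varepsilon))$ guarantee a $1-\varepsilon$ fraction, and they sell, of every type, at least $1-\varepsilon$ times the quantity that an efficient allocation sells. The degree does not depend on the number of types, the number of agents or the supply, and its order is optimal. For quadratic (graphical) prices the loss is at most a factor logarithmic in the number of types. If every item must be sold, then no fixed degree gives any welfare guarantee, even for graphical valuations. The guarantees $1/6$ and $1-\varepsilon$ extend to product-mix auctions with multi-unit demand, with prices that are sums of functions of boundedly many types. The proofs rest on a local Shapley--Folkman lemma and an interpolation theorem on the Boolean cube.
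\end{abstract}

\maketitle

\section{Introduction}
A \emph{multi-unit combinatorial auction} sells several copies of each of $n$ types of indivisible goods to agents who value them in combination. A small instance, to which we will return, is the Picnic Auction. On sale are five baskets and three portions of each of four foods. Five agents offer 1 dollar each: one for an empty basket, and one for each of the four baskets that contain three different foods. A sixth agent offers 2 dollars for a basket with exactly one food, no matter which. A seventh offers 2 dollars for a basket with all four foods. Nobody wants anything else.

The auctioneer would like to post one simple price list, let all agents have what they like best at these prices, and end up with high total welfare. Linear prices achieve this under restrictive conditions on the valuations, such as gross substitutes or unimodularity \cite{BK19,TY19}. In general they can lose a factor of order $n$, even if items may remain unsold \cite[Section 2.2]{FGL13}. At the other extreme, a separate price for every bundle loses nothing, because it turns the auction into an assignment game \cite{SS71}; see also \cite{BO02}. But this pricing scheme has $2^n-1$ parameters. Between the two lie the polynomial prices studied in \cite{Lah11,ALT16}.

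\begin{definition}\label{def:price}
A \emph{price of degree $k$} is a function $p:\cube\to\RR$ of the form
\[
p(x)=\sum_{T\subseteq[n],\ 1\le |T|\le k}p_T\prod_{i\in T}x_i .
\]
An \emph{equilibrium of degree $k$} consists of such a price, the same for all agents, and an allocation that does not exceed the supply and gives every agent a bundle maximizing value minus price. The equilibrium is \emph{complete} if all items are sold.
\end{definition}

Prices and valuations of degree two are called \emph{graphical} \cite{COP18}. Brandenburg, Haase and Tran \cite{BHT21} proved that graphical valuations always admit a complete equilibrium with graphical prices, provided that no type has more copies than there are agents. If there is one item per type, their theorem lets the auctioneer prescribe the partition into bundles, so it supports an efficient allocation. For general supplies, their construction sells a chain of nested bundles that is fixed before any bid is read, and it carries no welfare guarantee.

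This leaves the question on which the usefulness of such pricing schemes depends. \emph{Can anonymous prices of fixed degree deliver nearly optimal welfare in all multi-unit auctions?} Our main theorem says that they can, with no restriction on the valuations. We write $\OPT$ for the maximal welfare of an allocation that does not exceed the supply, and we put
\[
k(\varepsilon)=12\lceil\log_2(1/\varepsilon)\rceil+31\qquad(0<\varepsilon<1).
\]

\begin{theorem}\label{thm:main}
Consider an auction with any supply $a^*\in\N^n$ and any number of agents with arbitrary valuations, each of whom buys at most one item per type.
\begin{enumerate}[(i)]
\item There is an equilibrium of degree $3$ with welfare at least $\OPT/6$.
\item For every $0<\varepsilon<1$ there is an equilibrium of degree $k(\varepsilon)$ with welfare at least $(1-\varepsilon)\OPT$. If some efficient allocation sells all items, then the equilibrium can be chosen to sell at least $(1-\varepsilon)a_i^*$ items of every type $i$.
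\end{enumerate}
\end{theorem}

Part (ii) is best possible in two respects. First, degree $\Omega(\log(1/\varepsilon))$ is necessary, even for monotone valuations (Theorem~\ref{thm:lower}). Second, the seller must be allowed to keep some items. For every fixed degree there are graphical valuations for which all complete equilibria have negative welfare, although a complete allocation of positive welfare exists (Theorem~\ref{thm:complete}). For degree two, the Picnic Auction is such an instance.

Section~\ref{sec:results} contains three further results. The full optimal welfare can be kept if the supply may be exceeded by an $\varepsilon$ fraction (Theorem~\ref{thm:general}). Graphical prices lose at most a factor $O(\log n)$ (Theorem~\ref{thm:quadratic}). Finally, Theorem~\ref{thm:main} extends to agents who buy many items of a type, if the terms of the price may be arbitrary functions of boundedly many types (Corollary~\ref{cor:mix}).

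The closest earlier guarantees that we know all depend on the size of the market or on the valuations. Kahle's neighborliness theorem for marginal polytopes \cite{Kah10} implies that prices of degree $O(\log m)$ can confine $m$ agents to the bundles of a given allocation. The Shapley--Folkman lemma gives linear prices whose clearing error grows with the number of types \cite{Sta69}. Iterated rounding replaces this number by the size of the bundles, or by a measure of complementarity \cite{NPV16,NV24}. Feldman, Gravin and Lucier \cite{FGL13} also allow unsold items and obtain half of the optimal welfare for arbitrary monotone valuations. They use a different pricing scheme, in which the seller glues items into packages of unbounded size.

The idea of our proof is that two opposite situations are both easy. Bundles that are close to linearly independent can be told apart by polynomials of low degree, so each of them can have its own price. Bundles that far outnumber the dimension of their span behave like a large market, where linear prices almost clear. We split an efficient allocation into these two parts, one type of good at a time. A cubic penalty then keeps agents from deviating to bundles that would increase the relevant dimensions. A local version of the Shapley--Folkman lemma shows that the clearing error for a type depends only on the rank of the bundles containing \emph{that type}.

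\medskip
\textbf{Paper organization.} Section~\ref{sec:background} sets up the model and reduces the search for equilibria to the construction of certain faces of a polytope. Section~\ref{sec:results} states the results and the construction. All proofs are in Section~\ref{sec:proofs}.

\medskip
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\N=\{0,1,\dots\}$. Inequalities between vectors hold coordinatewise. The space of functions on $\cube$ given by real polynomials of degree at most $k$ is $\Pol_k$. For $X\subseteq\cube$, let $\rk X$ be the dimension of the linear span of $X$, and let $X(i)=\{x\in X\mid x_i=1\}$. The span of the empty set is $\{0\}$.

\section{Moment polytopes and efficient equilibria}\label{sec:background}

\subsection{The economic model}
There are $n$ types, $m$ agents and a supply $a^*\in\N^n$. Except in Corollary~\ref{cor:mix}, a \emph{bundle} is a vector $x\in\cube$. Agent $b\in[m]$ has a valuation
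\[
v^b:\cube\to\RR\cup\{-\infty\},\qquad v^b(0)=0,
\]
about which nothing else is assumed. An \emph{allocation} is a tuple $\mathbf x=(x^1,\dots,x^m)$ of bundles, and its \emph{welfare} is $W(\mathbf x)=\sum_b v^b(x^b)$. It is \emph{feasible} if $\sum_bx^b\le a^*$ and \emph{complete} if $\sum_bx^b=a^*$. A feasible allocation of maximal welfare $\OPT$ is \emph{efficient}. In an efficient allocation every agent has nonnegative value, since any bundle can be replaced by $0$. If the valuations are monotone and $a_i^*\le m$ for all $i$, then some efficient allocation is complete.

A price of degree $k$ is an element $p\in\Pol_k$ with $p(0)=0$. It \emph{supports} $\mathbf x$ if each $x^b$ lies in the demand set
\[
D(v^b,p)=\argmax_{x\in\cube}\{v^b(x)-p(x)\}.
\]
An equilibrium is thus a feasible allocation together with a supporting price. The competitive equilibria of \cite{BHT21} are the complete equilibria of degree two. As in that paper, each agent buys a single bundle at its posted price, prices need not be monotone, and the seller is not asked to maximize revenue. For the stronger notion of pricing equilibrium, which does ask this, see \cite{COP18,RTC15}.

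\begin{example}[The cost of selling the last item]\label{ex:picnic}
In the Picnic Auction, twelve portions of food are on sale. The five low bidders take a multiple of three portions, while the two high bidders take one and four. Hence a complete allocation either gives somebody an unwanted bundle or serves exactly the five low bidders.

Suppose that a graphical price supports the second outcome. The average price of a basket with $t$ foods is a polynomial in $t$ of degree at most two. It must be at most $1$ for $t=0,3$ and at least $2$ for $t=1,4$, which is impossible. So every complete equilibrium with graphical prices gives somebody an unwanted bundle.

Now charge 1 dollar per basket and nothing for food. The seller can serve both high bidders, the agent who wants an empty basket, and two of the others. This equilibrium has the optimal welfare $7$ and leaves one portion unsold.
\end{example}

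\subsection{The geometric model}
Consider the convex hull of the vectors $(\prod_{i\in T}x_i)_{1\le|T|\le k}$ for $x\in\cube$. This is the \emph{moment polytope} of degree $k$. For $k=2$ it is the correlation polytope used in \cite{BHT21}. A set $Z\subseteq\cube$ indexes the vertices of a face exactly when some $q\in\Pol_k$ is zero on $Z$ and positive on $\cube\setminus Z$. In this case we call $Z$ \emph{$k$-exposed}. If $0\in Z$, then adding a large multiple of $q$ to a price confines all agents to $Z$.

\begin{definition}\label{def:menu}
A \emph{menu of degree $k\ge1$} is a pair $(C,J)$ of disjoint sets of bundles such that
\begin{enumerate}[(i)]
\item $0\in C$ and $C\cup J$ is $k$-exposed;
\item for each $z\in J$, some $h_z\in\Pol_k$ equals $1$ at $z$ and $0$ on the rest of $C\cup J$.
\end{enumerate}
The \emph{local rank} of the menu at type $i$ is $\rk C(i)$.
\end{definition}

The bundles in $C$ will be priced linearly and the bundles in $J$ individually. The smallest face through a given set of bundles may contain a great many other bundles. The next lemma shows that these need not increase the local ranks.

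\begin{lemma}\label{lem:menu}
Let $R,J\subseteq\cube\setminus\{0\}$ be disjoint and let $t\ge1$. Suppose that for each $z\in J$, some $h_z\in\Pol_t$ equals $1$ at $z$ and $0$ on the rest of $R\cup J\cup\{0\}$. Then there is a menu $(C,J)$ of degree $2t+1$ with $R\subseteq C$ and $\rk C(i)=\rk R(i)$ for all $i\in[n]$.
\end{lemma}

\begin{example}[Two cubic menus]\label{ex:cubic}
If $J$ is linearly independent and $R=\emptyset$, we can take the $h_z$ to be linear forms. This gives a menu $(\{0\},J)$ of degree $3$. If $J=\emptyset$, the hypothesis is empty. So every set $R$ of nonzero bundles lies in a menu $(C,\emptyset)$ of degree $3$ with local ranks $\rk R(i)$.
\end{example}

\subsection{From menus to equilibria}
The following proposition connects the geometry to the auction. The parameter $\theta$ is the share of the linearly priced goods that the seller holds back to absorb the rounding error.

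\begin{proposition}[Clearing up to the local rank]\label{prop:key}
Let $(C,J)$ be a menu of degree $k$. Let $\mathbf y$ be an allocation with $y^b\in C\cup J$ and $v^b(y^b)\ge0$ for all $b$, and put
\[
a=\sum_{b}y^b,\qquad c=\sum_{b:\,y^b\in C}y^b .
\]
For every $\theta\in[0,1]$ there is an allocation $\mathbf x$, supported by a price of degree $k$, such that
\[
W(\mathbf x)\ge(1-\theta)W(\mathbf y)
\quad\text{and}\quad
\Bigl|\sum_bx_i^b-(a_i-\theta c_i)\Bigr|\le2\rk C(i)\quad\text{for all }i\in[n].
\]
\end{proposition}

\section{Main Results}\label{sec:results}

\subsection{Almost everything is sold}
Theorem~\ref{thm:main}(ii) follows from a statement about arbitrary reference allocations. In particular, the auctioneer may start from the output of any approximation algorithm for the welfare.

\begin{theorem}\label{thm:general}
Let $0<\varepsilon<1$. Let $\mathbf y$ be an allocation with $v^b(y^b)\ge0$ for all $b$, and put $a=\sum_by^b$. Each of the following can be achieved by an allocation $\mathbf x$ that is supported by a price of degree $k(\varepsilon)$:
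\begin{enumerate}[(i)]
\item $W(\mathbf x)\ge(1-\varepsilon)W(\mathbf y)$ and $(1-\varepsilon)a\le\sum_bx^b\le a$;
\item $W(\mathbf x)\ge W(\mathbf y)$ and $(1-\varepsilon)a\le\sum_bx^b\le(1+\varepsilon)a$.
\end{enumerate}
\end{theorem}

The error is relative to the quantity of each individual type, and no quantity has to be large. For example, a type with $a_i<1/\varepsilon$ is sold exactly $a_i$ times, however abundant the other types are. Algorithm~\ref{alg} summarizes the construction for (i).

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}[1]
\Require The valuations, an allocation $\mathbf y$ with nonnegative values, and $0<\varepsilon<1$.
\Ensure An allocation and a supporting price as in Theorem~\ref{thm:general}(i).
\State Put $\ell=\lceil\log_2(1/\varepsilon)\rceil+2$, $J=\emptyset$ and $R=\{y^1,\dots,y^m\}\setminus\{0\}$.
\State While some type $i$ has $0<|R(i)|\le2^\ell\rk R(i)$, apply Lemma~\ref{lem:isolate} to $R(i)$ and move the resulting bundle from $R$ to $J$.
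\State Form the menu $(C,J)$ of Lemma~\ref{lem:menu}.
\State Solve the linear program \eqref{eq:lp} with $\theta=2^{1-\ell}$, and obtain the price \eqref{eq:price} from its dual.
\State \Return this price and the allocation obtained by rounding with Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

\subsection{Prices stay graphical}
For degree two we obtain a weaker guarantee, which is still exponentially better than that of linear prices.

\begin{theorem}\label{thm:quadratic}
Let $r=\max_ia_i^*\ge1$. For arbitrary valuations on $\cube$ there is an equilibrium of degree $2$, not necessarily complete, with welfare at least
\[
\frac{\OPT}{\min\{r,\ \lceil6\ln(2n)\rceil+4\}}.
\]
\end{theorem}

The welfare bounds in Theorems~\ref{thm:main} and~\ref{thm:quadratic} need no subsidies. To see this, add more than $\sum_ia_i^*$ agents who value every bundle at zero. This does not change $\OPT$. In an equilibrium one of them receives $0$, which forces $p(x)\ge0$ for all $x$. Their bundles can then be returned to the seller. This step preserves the welfare, though not the lower bound on sales.

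\subsection{Agents want many items of a type}
In a general product-mix auction \cite{BK19,TY19}, bundles are vectors in $\N^n$. We assume that each valuation $v^b:\N^n\to\RR\cup\{-\infty\}$ has $v^b(0)=0$ and is finite on only finitely many bundles. A price $p:\N^n\to\RR$ with $p(0)=0$ has \emph{order $k$} if it is a sum of functions that each depend on at most $k$ coordinates. On $\cube$, order and degree are the same notion.

\begin{corollary}\label{cor:mix}
Theorems~\ref{thm:main} and~\ref{thm:general} hold for these product-mix auctions, with ``degree'' replaced by ``order''.
\end{corollary}

\subsection{Something has to give}
No fixed degree achieves full efficiency, and no fixed degree combines a welfare guarantee with selling everything.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there is an auction with $k+1$ types, monotone valuations and $\OPT>0$ in which every equilibrium of degree $k$ has welfare at most
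\[
\Bigl(1-\frac1{(k+1)2^k}\Bigr)\OPT .
\]
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that the worst-case share of welfare lost by the best equilibrium of degree $k$ is $2^{-\Theta(k)}$ as $k\to\infty$.

\begin{theorem}\label{thm:complete}
For every $k\ge2$ there are $n$, $m$ and $a^*$ with the following property. For every $L>0$ there are real-valued graphical valuations, bounded above by $2$, such that some complete allocation has welfare at least $1$, while every complete equilibrium of degree $k$ has welfare less than $-L$.
\end{theorem}

Complete equilibria do exist in these auctions, by \cite{BHT21}. The valuations in Theorem~\ref{thm:complete} are not monotone, and we do not know whether, for monotone valuations, bounded degree suffices for equilibria that are both complete and nearly efficient. We also leave open whether degree two already guarantees a constant fraction of $\OPT$.

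\section{Proofs}\label{sec:proofs}
We first prove the statements of Section~\ref{sec:background}, then two interpolation results, and then the theorems. The only external tools are linear programming duality and, for Theorem~\ref{thm:quadratic}, the Chernoff bound.

\subsection{Convex results}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Define
\begin{align*}
C'&=\{x\in\cube\mid h_z(x)=0\text{ for all }z\in J\},\\
C&=\{x\in C'\mid x\in\spn R(i)\text{ for all }i\text{ with }x_i=1\}.
\end{align*}
Then $R\cup\{0\}\subseteq C$ and $C\cap J=\emptyset$. Since $R(i)\subseteq C(i)\subseteq\spn R(i)$, the local ranks are as claimed. The polynomials $h_z$ satisfy Definition~\ref{def:menu}(ii). It remains to expose $C\cup J$.

On the cube, the Hamming distance $\|x-z\|_1$ is an affine function of $x$. Hence
\[
q_1(x)=\sum_{z\in J}h_z(x)^2\,\|x-z\|_1
\]
lies in $\Pol_{2t+1}$. It is nonnegative, and its zero set is $C'\cup J$. The squared Euclidean distance to a linear subspace is a quadratic form, so
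\[
q_2(x)=\sum_{i=1}^nx_i\,\dist\bigl(x,\spn R(i)\bigr)^2
\]
lies in $\Pol_3$. It is nonnegative on the cube, and its zero set within $C'$ is $C$. The polynomial $q_3=q_2-\sum_{z\in J}q_2(z)h_z$ agrees with $q_2$ on $C'$ and vanishes on $J$. As the cube is finite, for large $M$ the polynomial $q_3+Mq_1\in\Pol_{2t+1}$ is zero on $C\cup J$ and positive elsewhere.
\end{proof}

For $J=\emptyset$, the next lemma is a Shapley--Folkman lemma with the local rank in place of the dimension. Its proof is an iterated rounding in the tradition of Beck and Fiala \cite{BF81}, which was applied to markets in \cite{NPV16,NV24}. Those arguments drop constraints as they go. We instead release variables from the constraints, and choose them by the density condition of Edmonds' matroid partition theorem \cite{Edm65}.

\begin{lemma}[Local Shapley--Folkman lemma]\label{lem:round}
Let $C,J\subseteq\cube$ be disjoint, let $E\subseteq[m]\times(C\cup J)$ and let $w\in\RR^E$. Suppose that $\lambda\in[0,1]^E$ satisfies $\sum_x\lambda_{b,x}=1$ for all $b\in[m]$, and that $\sum_b\lambda_{b,z}$ is an integer for all $z\in J$. Then there is $\lambda'\in\{0,1\}^E$ for which all these sums have the same values, such that $\inner{w,\lambda'}\ge\inner{w,\lambda}$ and
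\[
\Bigl|\sum_{(b,x)\in E}(\lambda'_{b,x}-\lambda_{b,x})\,x_i\Bigr|\le2\rk C(i)\qquad\text{for all }i\in[n].
\]
\end{lemma}

\begin{proof}
Write $E=E_C\sqcup E_J$ according to whether the bundle of a pair lies in $C$ or in $J$. For $S\subseteq E_C$, let $\rho(S)$ be the rank of the set of bundles occurring in $S$. Put $\rho(S\mid A)=\rho(S\cup A)-\rho(A)$. This is the rank of the bundles of $S$ modulo the span of those of $A$, so it can only increase when $A$ shrinks.

We modify $\lambda$ in rounds. Let $F$ denote the set of pairs whose current value lies strictly between $0$ and $1$. We maintain a set $A\subseteq F\cap E_C$ of \emph{active} pairs and a disjoint set $U\subseteq E_C$ of \emph{released} pairs, such that $F\cap E_C\subseteq A\cup U$ and
\begin{equation}\label{eq:invariant}
|S|\le2\rho(S\mid A)\qquad\text{for all }S\subseteq U.
\end{equation}
Initially $A=F\cap E_C$ and $U=\emptyset$. While $F\ne\emptyset$, we perform three steps.

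\smallskip
\emph{Step 1: release.} Among the subsets of $A$ that maximize $|A'|-2\rho(A')$, choose an inclusion-minimal one $A'$. Let $S_1\subseteq U$ and $S_2\subseteq A\setminus A'$. Since $A'$ is a maximizer, $|S_2|\le2\rho(S_2\mid A')$. By \eqref{eq:invariant},
\[
|S_1|\le2\rho(S_1\mid A)\le2\rho(S_1\mid S_2\cup A').
\]
Adding the two bounds gives $|S_1\cup S_2|\le2\rho(S_1\cup S_2\mid A')$. We may therefore move $A\setminus A'$ into $U$ and replace $A$ by $A'$ without violating \eqref{eq:invariant}. By minimality and comparison with the empty set, we now have $A=\emptyset$ or $\rho(A)<|A|/2$.

\smallskip
\emph{Step 2: find a direction.} We claim that some nonzero $\delta\in\RR^E$, supported on $F$, satisfies
\begin{equation}\label{eq:direction}
\sum_x\delta_{b,x}=0\quad(b\in[m]),\qquad
\sum_b\delta_{b,z}=0\quad(z\in J),\qquad
\sum_{(b,x)\in A}\delta_{b,x}\,x=0.
\end{equation}
The sums of $\lambda$ at agents and at bundles of $J$ are integers. So an agent or a bundle of $J$ that occurs in $F$ occurs there at least twice. As a system in $|F|$ unknowns, \eqref{eq:direction} therefore has rank at most
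\[
\tfrac12|F|+\tfrac12|F\cap E_J|+\rho(A)=|F|-\tfrac12|F\cap E_C|+\rho(A).
\]
If $F\cap E_C\ne\emptyset$, this is less than $|F|$ by Step 1. Otherwise $A=\emptyset$, and there are at most $|F|$ nontrivial equations. They are linearly dependent, because the first group and the second group have the same sum. The claim follows in both cases.

\smallskip
\emph{Step 3: move.} Choose the sign of $\delta$ so that $\inner{w,\delta}\ge0$. Move $\lambda$ in direction $\delta$ until a pair of $F$ reaches $0$ or $1$. Delete from $A$ the pairs that have become integral. This preserves \eqref{eq:invariant}.

\smallskip
Each round shrinks $F$. So the process ends with some $\lambda'\in\{0,1\}^E$ that has the required sums and no smaller value of $\inner{w,\cdot}$. By \eqref{eq:direction}, in each round the pairs in $E_J$ and the active pairs contribute zero to the change of $\sum\lambda_{b,x}\,x$. The total change is thus $\sum_{(b,x)\in U}\gamma_{b,x}\,x$, where $U$ is the final set of released pairs and $\gamma_{b,x}\in[-1,1]$ is the net change of $\lambda_{b,x}$ since its release. Only the set $S=\{(b,x)\in U\mid x_i=1\}$ contributes to coordinate $i$, and \eqref{eq:invariant} gives $|S|\le2\rho(S)\le2\rk C(i)$.
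\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
For $z\in J$, let $m_z$ be the number of agents with $y^b=z$. Take a variable $\lambda_{b,x}\ge0$ for each agent $b$ and each $x\in C\cup J$ with $v^b(x)>-\infty$, and consider
\begin{equation}\label{eq:lp}
\begin{gathered}
\max\ \sum_{b,x}\lambda_{b,x}\,v^b(x)\qquad\text{subject to}\\
\sum_x\lambda_{b,x}=1\quad(b\in[m]),\qquad
\sum_b\lambda_{b,z}=m_z\quad(z\in J),\qquad
\sum_b\sum_{x\in C}\lambda_{b,x}\,x=(1-\theta)c.
\end{gathered}
\end{equation}
To get a feasible point, let the agents with $y^b\in J\cup\{0\}$ keep their bundles, and let each other agent put weight $1-\theta$ on $y^b$ and weight $\theta$ on $0$. Its value is at least $(1-\theta)W(\mathbf y)$. The feasible region is compact, so there is an optimal solution $\lambda$.

By duality and complementary slackness there are numbers $u_b,\sigma_z$ and a vector $\pi\in\RR^n$ with
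\[
v^b(x)\le u_b+\inner{\pi,x}\quad(x\in C),\qquad v^b(z)\le u_b+\sigma_z\quad(z\in J),
\]
and with equality on the support of $\lambda$. Let $q\in\Pol_k$ expose $C\cup J$, and define
\begin{equation}\label{eq:price}
p(x)=\inner{\pi,x}+\sum_{z\in J}\bigl(\sigma_z-\inner{\pi,z}\bigr)h_z(x)+Mq(x).
\end{equation}
Then $p(x)=\inner{\pi,x}$ on $C$ and $p(z)=\sigma_z$ on $J$. In particular $p(0)=0$, so $p$ is a price of degree $k$. For large $M$ we have $v^b(x)-p(x)\le u_b$ for all $b$ and all $x\in\cube$. Hence $x\in D(v^b,p)$ whenever $\lambda_{b,x}>0$.

Apply Lemma~\ref{lem:round} with $E$ the support of $\lambda$ and $w_{b,x}=v^b(x)$. The result is an allocation supported by $p$, of welfare at least $(1-\theta)W(\mathbf y)$. Since $\sum\lambda_{b,x}\,x=\sum_zm_zz+(1-\theta)c=a-\theta c$, the bound on the quantities follows.
\end{proof}

\subsection{Auxiliary results}
In any nonempty set of at most $2^\ell$ points of the cube, one point can be separated from the others by fixing at most $\ell$ coordinates: keep passing to the smaller half. This familiar fact is a form of the lower bound on the size of null designs \cite{FP83}; compare \cite{Kah10}. We need a version in which the number of points is replaced by the number of points \emph{per dimension}. For general point configurations, Segre's bound \cite{NT20} gives an interpolation degree that is linear in the largest such ratio. On the cube the logarithm suffices.

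\begin{lemma}\label{lem:isolate}
Let $\ell\ge1$ be an integer, and let $X\subseteq\cube$ be nonempty with $|X|\le2^\ell\rk X$. Then there are $z\in X$ and $g\in\Pol_{6\ell+2}$ such that $g(z)=1$ and $g=0$ on $X\setminus\{z\}$.
\end{lemma}

\begin{proof}
Let $N\subseteq\RR^X$ be the space of all $f$ with
\begin{equation}\label{eq:null}
\sum_{x\in X}f(x)g(x)=0\qquad\text{for all }g\in\Pol_{6\ell+2}.
\end{equation}
The indicator function of $z\in X$ is the restriction of an element of $\Pol_{6\ell+2}$ if and only if every $f\in N$ vanishes at $z$. Suppose that the lemma fails. Then $N$ lies in no coordinate hyperplane, so some $f\in N$ has no zero entry. We use a linear form to concentrate $f$ on about $2^\ell$ points, and then halve.

Put $\alpha=4\ell+2$. The functions
\[
G(x)=|f(x)|^{1/\alpha}\inner{u,x},\qquad u\in\RR^n,
\]
form a subspace of $\RR^X$ of dimension $\rk X$. Let $\Pi$ be the orthogonal projection onto it. Its trace is $\rk X$, so some diagonal entry satisfies $\Pi_{yy}\ge2^{-\ell}$. From now on let $G$ be the column of $\Pi$ indexed by $y$, and let $u$ be a corresponding vector. Since $\Pi$ is symmetric and idempotent, $\sum_xG(x)^2=\Pi_{yy}=G(y)$. Thus $G\ne0$ and
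\begin{equation}\label{eq:start}
\sum_{x\in X}G(x)^2\le2^\ell\max_{x\in X}G(x)^2 .
\end{equation}

Let $Q$ be a subcube obtained by fixing at most $2\ell$ coordinates. The product of its indicator function with $\inner{u,x}^\alpha$ lies in $\Pol_{6\ell+2}$. So \eqref{eq:null} gives
\begin{equation}\label{eq:cancel}
\sum_{x\in X\cap Q}\sgn(f(x))\,G(x)^\alpha=0.
\end{equation}
Call such a subcube \emph{live} if $G$ is nonzero somewhere on $X\cap Q$, and in that case put
\[
\Psi(Q)=\frac{\sum_{x\in X\cap Q}G(x)^2}{\max_{x\in X\cap Q}G(x)^2}.
\]
By \eqref{eq:cancel}, a live subcube contains at least two points of $X$ at which $G$ is nonzero. Hence $\Psi(Q)>1$.

Let $Q$ be live, with fewer than $2\ell$ fixed coordinates and with $\Psi(Q)\le2^\ell$. Let $x'$ and $x''$ be distinct points of $X\cap Q$ with the largest and the second largest value of $|G|$. As $\alpha$ is even, \eqref{eq:cancel} yields
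\[
G(x')^\alpha\le\sum_{x\in(X\cap Q)\setminus\{x'\}}G(x)^\alpha\le G(x'')^{\alpha-2}\,\Psi(Q)\,G(x')^2 .
\]
Therefore $(G(x')/G(x''))^{4\ell}\le2^\ell$, that is, $G(x')^2\le\sqrt2\,G(x'')^2$. Split $Q$ along a coordinate in which $x'$ and $x''$ differ. One of the halves, say $Q'$, carries at most half of $\sum_{X\cap Q}G^2$. It contains $x'$ or $x''$, so it is live and
\[
\Psi(Q')\le\frac{\frac12\Psi(Q)\,G(x')^2}{G(x'')^2}\le\frac{\Psi(Q)}{\sqrt2}.
\]
By \eqref{eq:start}, we can start with the whole cube and repeat this step $2\ell$ times. We reach a live subcube with $\Psi\le1$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:split}
Let $\ell\ge1$ be an integer and let $X\subseteq\cube\setminus\{0\}$. There is a partition $X=R\sqcup J$ such that
\begin{enumerate}[(i)]
\item $|R(i)|\ge2^\ell\rk R(i)$ for every $i\in[n]$;
\item for each $z\in J$, some $h_z\in\Pol_{6\ell+3}$ equals $1$ at $z$ and $0$ on the rest of $X\cup\{0\}$.
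\end{enumerate}
\end{proposition}

\begin{proof}
Start with $R=X$. As long as some $i$ satisfies $0<|R(i)|\le2^\ell\rk R(i)$, apply Lemma~\ref{lem:isolate} to $R(i)$ to obtain $z$ and $g$. The polynomial $x_i\,g(x)\in\Pol_{6\ell+3}$ equals $1$ at $z$. It vanishes at $0$ and at all other points of the current set $R$. Move $z$ from $R$ to $J$. When the process stops, (i) holds.

Let $z_1,\dots,z_s$ be the moved points in order, and let $g_1,\dots,g_s\in\Pol_{6\ell+3}$ be their polynomials. Then $g_j(z_j)=1$, and $g_j$ vanishes on $R\cup\{0,z_{j+1},\dots,z_s\}$. By induction on $j$, the polynomials $h_{z_j}=g_j-\sum_{l<j}g_j(z_l)\,h_{z_l}$ satisfy (ii).
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\ell=\lceil\log_2(1/\varepsilon)\rceil+2$ and $\eta=2^{1-\ell}\le\varepsilon/2$. Apply Proposition~\ref{prop:split} to the set of nonzero bundles of $\mathbf y$, and then Lemma~\ref{lem:menu} with $t=6\ell+3$. This gives a menu $(C,J)$ of degree $12\ell+7=k(\varepsilon)$ that contains all bundles of $\mathbf y$. Let $c\le a$ be as in Proposition~\ref{prop:key}. Every bundle in $R(i)$ is held by at least one agent, so $|R(i)|\le c_i$. Hence
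\[
2\rk C(i)=2\rk R(i)\le\eta\,|R(i)|\le\eta\,c_i .
\]
Proposition~\ref{prop:key} with $\theta=\eta$ gives $W(\mathbf x)\ge(1-\eta)W(\mathbf y)$ and $a-2\eta c\le\sum_bx^b\le a$, which proves (i). With $\theta=0$ it gives (ii).
\end{proof}

In the next two proofs, $\mathbf y$ is an efficient allocation. For $B\subseteq[m]$, let $\mathbf y_B$ be the allocation in which the agents of $B$ keep their bundles and all other agents receive $0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) is Theorem~\ref{thm:general}(i) applied to $\mathbf y$, which we choose to be complete if possible.

For (i), maximize $\sum_b\mu_bv^b(y^b)$ over the polytope of all $\mu\in[0,1]^m$ with $\sum_b\mu_by^b\le a^*/3$. The constant vector $1/3$ is feasible, so the optimum is at least $\OPT/3$. Take an optimal vertex $\mu$, and put $I=\{b\mid\mu_b=1\}$ and $F=\{b\mid0<\mu_b<1\}$. Then
\[
W(\mathbf y_I)+W(\mathbf y_F)\ge\OPT/3 .
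\]
It suffices to match each summand by an equilibrium of degree $3$.

The vectors $y^b$, $b\in F$, are linearly independent, since a dependence would let us perturb $\mu$ in both directions. By Example~\ref{ex:cubic} they lie in a menu of degree $3$ whose local ranks are zero. Proposition~\ref{prop:key} with $\theta=0$ gives a supported allocation of welfare at least $W(\mathbf y_F)$ that sells exactly $\sum_{b\in F}y^b\le a^*$.

Now put $c=\sum_{b\in I}y^b\le a^*/3$, and let $R$ be the set of nonzero bundles of $\mathbf y_I$. By Example~\ref{ex:cubic}, $R$ lies in a menu $(C,\emptyset)$ of degree $3$ with $\rk C(i)\le|R(i)|\le c_i$. Proposition~\ref{prop:key} with $\theta=0$ gives a supported allocation of welfare at least $W(\mathbf y_I)$ that sells at most $3c\le a^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Fix an integer $T\ge1$, and start with the agents $b$ for which $y^b\ne0$. As long as some type is held by at least one and at most $T$ of the remaining agents, remove its remaining holders and place them in distinct classes among $B_1,\dots,B_T$. Let $B_0$ be the set of agents left at the end. Then $\sum_{j=0}^TW(\mathbf y_{B_j})=\OPT$.

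\smallskip
\emph{For $j\ge1$ there is an equilibrium of degree $2$ with welfare at least $W(\mathbf y_{B_j})$.} List the bundles of $B_j$ as $z_1,\dots,z_s$ in order of removal, and let $i_1,\dots,i_s$ be the types that caused the removals. Then $z_l$ contains $i_l$, and $z_{l+1},\dots,z_s$ do not. The submatrix of these bundles on these types is triangular with unit diagonal, so its inverse is integral. Hence there are linear forms $h_1,\dots,h_s$ with integer coefficients such that $h_l$ equals $1$ at $z_l$ and $0$ at the other listed bundles. With $H=\sum_lh_l$, put
\[
q(x)=\Bigl\|x-\sum_lh_l(x)z_l\Bigr\|_2^2+\sum_lh_l(x)\bigl(h_l(x)-1\bigr)+H(x)\bigl(H(x)-1\bigr).
\]
Every term is nonnegative at integer points, and the zero set of $q$ in the cube is $\{0,z_1,\dots,z_s\}$. So $(\{0\},\{z_1,\dots,z_s\})$ is a menu of degree $2$ whose local ranks are zero. Proposition~\ref{prop:key} with $\theta=0$ gives the equilibrium.

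For $T=r$ the set $B_0$ is empty, and we obtain the bound $\OPT/r$. Now let $T=\lceil6\ln(2n)\rceil$.

\smallskip
\emph{There is an equilibrium of degree $1$ with welfare at least $W(\mathbf y_{B_0})/4$.} This is standard randomized rounding. Each coordinate of $c=\sum_{b\in B_0}y^b$ is zero or larger than $T$. Take variables $\lambda_{b,x}\ge0$ for all agents $b$ and all bundles $x$ of finite value that use only types with $c_i>0$. Maximize $\sum\lambda_{b,x}v^b(x)$ subject to $\sum_x\lambda_{b,x}=1$ for all $b$ and $\sum\lambda_{b,x}\,x\le c/2$. The optimum $V$ is at least $W(\mathbf y_{B_0})/2$. The dual prices, together with large prices for the types with $c_i=0$, form a nonnegative linear price at which every pair in the support of an optimal $\lambda$ is demanded. In particular, $v^b(x)\ge0$ on this support.

Let each agent $b$ independently draw $x^b=x$ with probability $\lambda_{b,x}$. The Chernoff bound states that a sum of independent $0/1$ variables with mean at most $\nu$ is at least $2\nu$ with probability at most $e^{-\nu/3}$. Fix $b$. For a type with $c_i>T$, the agents other than $b$ therefore draw $c_i$ or more items of that type with probability at most $e^{-c_i/6}\le1/(2n)$. So, whatever agent $b$ draws, the outcome $\mathbf x$ is feasible with conditional probability at least $1/2$. Summing over $b$,
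\[
\mathbb E\bigl[W(\mathbf x)\,\mathbf 1_{\{\mathbf x\text{ feasible}\}}\bigr]\ge V/2 .
\]
Hence some feasible outcome has welfare at least $V/2\ge W(\mathbf y_{B_0})/4$.

\smallskip
The best of the $T+1$ equilibria has welfare at least $\OPT/(T+4)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $H\ge1$ be an integer that bounds all coordinates of all bundles of finite value. For $x\in\N^n$, define $\iota(x)\in\{0,1\}^{[n]\times[H]}$ by setting $\iota(x)_{i,j}=1$ if and only if $x_i=j$. On $\{0,\dots,H\}^n$ this map is injective, and
\begin{equation}\label{eq:decode}
x_i=\sum_{j=1}^Hj\,\iota(x)_{i,j}.
\end{equation}
Define an auction with types $[n]\times[H]$ as follows. Agent $b$ values $\iota(x)$ at $v^b(x)$ for $x\in\{0,\dots,H\}^n$, and values all other bundles at $-\infty$. The supply is $\sum_b\iota(y^b)$, where $\mathbf y$ is the given reference allocation, or an efficient one (complete if possible) in the case of Theorem~\ref{thm:main}. The optimal welfare of the new auction is at least $W(\mathbf y)$.

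Apply Theorem~\ref{thm:main}(i) to this auction, or Theorem~\ref{thm:general} to the allocation $(\iota(y^b))_b$. Demanded bundles have finite value, so the resulting allocation is $(\iota(x^b))_b$ for some $x^b\in\{0,\dots,H\}^n$. If $p$ is the supporting price of degree $k$, then $p\circ\iota$ has order $k$ and supports $\mathbf x$. The welfare is unchanged. The coefficients in \eqref{eq:decode} are nonnegative, so all bounds on the quantities carry over.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=k+1$ and $a_i^*=2^{k-1}$ for all $i$. Write $|x|=\sum_ix_i$, and call $x$ even or odd according to the parity of $|x|$. The even bundles sum to $a^*$, so the total number of items $N=(k+1)2^{k-1}$ is even. For each nonzero even bundle $y$ there is an agent who values $x$ at $|y|$ if $x\ge y$, and at $0$ otherwise. One extra agent values each $x\ne0$ at $1/2$ plus the largest odd number not exceeding $|x|$. These valuations are monotone, and $\OPT\ge N$. We show that no equilibrium of degree $k$ has welfare above $N-1/2$, which proves the theorem.

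Consider a feasible allocation. Suppose first that the extra agent receives a nonzero bundle. Then the welfare is $1/2$ plus an odd integer that is at most $N$, so it is at most $N-1/2$. Suppose next that the extra agent receives $0$ and some other agent has value $0$. Then the welfare is at most $N-2$.

In the remaining case, the supply forces the agent of each even bundle $y$ to receive exactly $y$. A supporting price $p$ then has $p(x)\le|x|$ for all even $x$. Since the extra agent demands $0$, it also has $p(x)\ge|x|+1/2$ for all odd $x$. Thus
\[
\sum_{x\in\cube}(-1)^{|x|}\bigl(p(x)-|x|\bigr)<0 .
\]
But the alternating sum of a polynomial of degree less than $n$ is zero, so $p\notin\Pol_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We generalize Example~\ref{ex:picnic}. Let $g=\lceil k/2\rceil+1$ and $s=g^2$, and index the types by $0,1,\dots,s$. Put $t_j=j(g+1)$ for $0\le j<g$, so that $t_{g-1}+1=s$. Let $Y$ be the set of bundles $y$ with $y_0=1$ and $\sum_{i=1}^sy_i\in\{t_0,\dots,t_{g-1}\}$. The supply is $a^*=\sum_{y\in Y}y$. There are $m=|Y|+g$ agents: a low bidder for each $y\in Y$ and a high bidder for each $j$, with valuations
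\[
v^y(x)=x_0-\Lambda\sum_{i=1}^s(x_i-y_ix_0)^2,\qquad
v^j(x)=2x_0-\Lambda\Bigl(\sum_{i=1}^sx_i-(t_j+1)x_0\Bigr)^2,
\]
where $\Lambda>2m+L$. These valuations are graphical and at most $2$. Giving each low bidder its bundle $y$, and the high bidders nothing, is a complete allocation of welfare $|Y|\ge1$.

Suppose that a complete equilibrium with price $p$ of degree $k$ has welfare at least $-L$. The squared terms are integers, so they all vanish at the allocated bundles; otherwise the welfare would be at most $2m-\Lambda$. Thus low bidder $y$ receives $0$ or $y$. High bidder $j$ receives $0$ or a bundle with exactly $t_j+1$ items of the types $1,\dots,s$. The total supply of these types is divisible by $g+1$. Hence so is the number of high bidders with a nonzero bundle, and as there are only $g$ high bidders, this number is zero. To sell all items of type $0$, every low bidder must then receive its bundle.

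Following Minsky and Papert \cite{MP69}, let $\bar p(t)$ be the average of $p$ over the bundles with $x_0=1$ and $\sum_{i=1}^sx_i=t$. A product of $d$ distinct variables among $x_1,\dots,x_s$ has average $\binom td/\binom sd$, so $\bar p$ is a polynomial of degree at most $k$. The low bidders weakly prefer their bundles to $0$, and the high bidders demand $0$. Therefore
\[
\bar p(t_j)\le1\quad\text{and}\quad\bar p(t_j+1)\ge2\qquad(0\le j<g).
\]
So $\bar p-3/2$ changes sign at least $2g-1>k$ times, a contradiction.
\end{proof}

\end{document}
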